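\documentclass[11pt]{article}

\usepackage[a4paper,textwidth=15cm,textheight=25cm]{geometry}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\hfill\rule{0.5em}{0.5em}\par\medskip}
\newcommand{\bF}{\overline{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\title{On the number of turning points of the failure rate and of the density of parallel systems with exponential components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider parallel systems of at most $n$ independent exponentially distributed components with arbitrary hazard rates. We prove that the largest possible number of turning points of the failure rate has exact order $\log n$, while the largest possible number of modes of the density has exact order $\sqrt{\log n}$. These numbers count the changes of convexity of the function that defines the convex transform order, when the system is compared with an exponential or with a uniform lifetime.
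\end{abstract}

\section{Introduction}
The ageing of a system is usually read from the shape of its failure rate. A parallel system with independent exponential components always has a failure rate that increases on average (Birnbaum, Esary and Marshall~\cite{BEM66}), but the failure rate itself need not increase. The standard example, found in Barlow and Proschan~\cite{BP75}, has two components with different hazard rates, and its failure rate first rises and then falls. Glaser~\cite{Gl80} and Gupta and Warren~\cite{GW01} showed how to bound the number of such changes of trend through the logarithmic derivative of the density, provided the shape of the latter is known.

Shape properties of this kind are special cases of the convex transform order of van Zwet~\cite{VZ64}, in which $X\leq_{\rm c}Y$ means that $\bF_Y^{-1}(\bF_X(x))$ is convex. Kochar and Xu~\cite{KX09} proved that, among parallel systems with a given number of exponential components, the homogeneous one is the smallest in this order, and they conjectured an extension to pairs of heterogeneous systems. Arab, Hadjikyriakou and Oliveira~\cite{AHO19a} showed that for two components the transform is star-shaped (see also Kochar and Xu~\cite{KX11}) but not convex, and extended the negative conclusion to larger systems in \cite{AHO19b}. Remark~12 of \cite{AHO19a} discusses where the transform is convex and where it is concave. This suggests asking how many times it can pass from one behaviour to the other as the number $n$ of components grows. The rule of signs used in \cite{AHO19a} is of little help here: even for exponential $Y$, it has to be applied to a sum of up to $3^n$ exponentials. The nearest results we know concern all-terminal reliability polynomials of graphs, which may have arbitrarily many inflection points (see Blackwell, Hunt and Johnson~\cite{BHJ16}). We are not aware of an earlier treatment for parallel systems.

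This note answers the question, up to constant factors, for the two classical reference distributions. If $Y$ is exponential, the changes of convexity are the turning points of the failure rate of $X$. Theorem~\ref{thm:rate} shows that their largest possible number has order $\log n$, and four components already allow three of them. If $Y$ is uniform, the changes of convexity are the turning points of the density, and Theorem~\ref{thm:modes} gives the smaller order $\sqrt{\log n}$. Neither upper bound puts any restriction on the hazard rates. The lower bounds come from systems that imitate a delayed exponential lifetime, through the identity that counts binary necklaces, or a delayed uniform lifetime, through Gaussian quadrature.

\section{Preliminaries}
Let $X=\max(X_1,\ldots,X_n)$, $n\geq2$, where the $X_i$ are independent and exponentially distributed with hazard rates $0<\lambda_1\leq\cdots\leq\lambda_n$. Throughout, a \emph{system} means such a random variable. Its distribution function is $F(x)=\prod_i(1-e^{-\lambda_ix})$, and we write $\bF=1-F$, $f=F'$ and $r=f/\bF$.

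\begin{definition}
A turning point of $r$ is a point of $(0,\infty)$ where $r'$ changes sign, and a mode is a local maximum of $f$. We denote by $T(n)$ the largest number of turning points of $r$, and by $D(n)$ the largest number of modes, over all systems with at most $n$ components.
\end{definition}

We write $Z(h,I)$ for the number of distinct zeros of $h$ in $I$, and $Z(h)=Z(h,(0,\infty))$. The letters $c$ and $C$ denote positive constants that may change at each occurrence. They are absolute unless stated otherwise, as are the constants in $O(\cdot)$.

The first tool is Glaser's argument \cite{Gl80,GW01}. The function $\bF^2r'/f=\bF\,(\log f)'+f$ tends to $0$ at infinity and has derivative $\bF\,(\log f)''$. Hence Rolle's theorem gives
\begin{equation}\label{eq:glaser}
Z(r')\leq Z\big((\log f)''\big).
\end{equation}
Zeros will be counted through the following standard consequences of Jensen's formula and of the two-constants theorem (see, for example, Ransford~\cite{Ra95}).

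\begin{theorem}\label{thm:jensen}
Let $h$ be holomorphic with $|h|\leq M$ on a domain $\Omega$.
\begin{enumerate}
\item If $\Omega$ is the unit disc and $h(0)\neq0$, the zeros of $h$ satisfy $\sum_j(1-|z_j|)\leq\log(M/|h(0)|)$.
\item Let $\Omega$ be a half-plane or a rectangle, $E\subset\Omega$ a compact set with $\max_E|h|\geq m>0$, and $I\subset\Omega$ a nondegenerate closed segment. Then $Z(h,E)\leq C\log(M/m)$ and $\max_I|h|\geq M(m/M)^{C}$. Here $C$ depends only on the configuration of $\Omega$, $E$ and $I$ up to translations and dilations.
\end{enumerate}
\end{theorem}

On long intervals we use a differential inequality instead. The next proof combines Levinson's method of asymptotic integration \cite[Chapter~3]{CL55} with P\'olya's form of Rolle's theorem \cite{Po22}. Put $\mathcal{T}=\partial^2(\partial^2-1)^2$, where $\partial$ denotes differentiation.

\begin{lemma}\label{lem:ode}
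There exists $\eps_0>0$ with the following property. Let $\alpha_0,\ldots,\alpha_5$ be continuous on $[0,b]$ with $|\alpha_i(y)|\leq\eps_0e^{-y/4}$. If $w\in C^6[0,b]$ satisfies $\mathcal{T}w+\sum_i\alpha_iw^{(i)}>0$ on $[0,b]$, then $w$ has at most six zeros in $[0,b]$.
\end{lemma}
\begin{proof}
Extend the $\alpha_i$ continuously to $[0,\infty)$ with the same bound. Write the homogeneous equation as $\mathbf{u}'=(\mathbf{A}+\mathbf{B}(y))\mathbf{u}$, where $\mathbf{u}=(u,\ldots,u^{(5)})$, $\mathbf{A}$ is the companion matrix of $\mathcal{T}$, and $\|\mathbf{B}(y)\|\leq C\eps_0e^{-y/4}$. Let $u_1^0,\ldots,u_6^0$ be the functions $e^{-y},ye^{-y},1,y,e^y,ye^y$. Fix $j$, let $\mu\in\{-1,0,1\}$ be the exponent of $u_j^0$, and let $\Pi$ be the spectral projection of $\mathbf{A}$ for the eigenvalues smaller than $\mu$. Consider the equation
$$
\mathbf{u}(y)=\mathbf{u}_j^0(y)+\int_0^ye^{\mathbf{A}(y-t)}\Pi\,\mathbf{B}(t)\mathbf{u}(t)\,dt-\int_y^\infty e^{\mathbf{A}(y-t)}(I-\Pi)\mathbf{B}(t)\mathbf{u}(t)\,dt.
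$$
If $|\mathbf{u}(t)|\leq(1+t)e^{\mu t}$, both integrals are $O(\eps_0(1+y)e^{(\mu-1/4)y})$. For small $\eps_0$, the contraction principle therefore gives a solution $u_j$ of the homogeneous equation with $|\mathbf{u}_j-\mathbf{u}_j^0|\leq C\eps_0(1+y)e^{(\mu-1/4)y}$.

The Wronskian of $u_1^0,\ldots,u_j^0$ is a nonzero multiple of the product of their exponential factors. The Wronskian $W_j=W(u_1,\ldots,u_j)$ differs from it by a factor $1+O(\eps_0(1+y)^6e^{-y/4})$, so it does not vanish when $\eps_0$ is small. With $W_0=1$, Jacobi's identity reads
$$
\left(\frac{W(u_1,\ldots,u_{j-1},w)}{W_j}\right)'=\frac{W_{j-1}\,W(u_1,\ldots,u_j,w)}{W_j^2},\qquad j=1,\ldots,6.
$$
If $w$ had seven zeros, Rolle's theorem would thus give a zero of $W(u_1,\ldots,u_6,w)/W_6=\mathcal{T}w+\sum_i\alpha_iw^{(i)}$.
\end{proof}

We now collect the formulas for systems. Put $L=\log(2n)$ and $g(t)=t/(e^t-1)$, with $g(0)=1$. We have $-1<g'<0$ on $\mathbb{R}$ and, for $t\geq0$,
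\begin{equation}\label{eq:g}
g'(t)\geq-\tfrac12,\qquad -1\leq\frac{g'(t)}{g(t)}\leq-\tfrac12,\qquad g(t)\big(t+g(t)\big)\leq1.
\end{equation}
The reversed hazard rate $\rho=f/F$ is
\begin{equation}\label{eq:rho}
\rho(x)=\sum_{i=1}^n\frac{\lambda_i}{e^{\lambda_ix}-1}=\sum_{i=1}^n\sum_{m\geq1}\lambda_ie^{-m\lambda_ix},
\end{equation}
the Laplace transform of a positive measure on $[\lambda_1,\infty)$. So $\rho$ is decreasing and log-convex, $-\rho'/\rho\geq\lambda_1$, and $\rho$ is holomorphic on $\re z>0$ with $|\rho(z)|\leq\rho(\re z)$. The function
$$
K(x)=x\rho(x)=\sum_ig(\lambda_ix)
$$
decreases from $n$ to $0$. Define $a>0$ by $\rho(a)=\lambda_1$. Since $g(\lambda_1x)\leq K(x)\leq ng(\lambda_1x)$,
\begin{equation}\label{eq:a}
\log2\leq\lambda_1a\leq L,\qquad K(x)\geq\max(\log2,\lambda_1x)\quad\mbox{for }x\leq a.
\end{equation}
The functions whose zeros we count are
$$
\psi=\rho\,(\log f)'=\rho^2+\rho',\qquad \Psi=\rho^2(\log f)''=\rho\rho''-(\rho')^2+\rho^2\rho'.
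$$
Both have finitely many positive zeros, because $f'$ and $ff''-(f')^2$ are finite sums of exponentials, and neither vanishes identically as $f(0)=0$. At a given $x$, put $t_i=\lambda_ix$, $p_i=g(t_i)/K(x)$ and $\beta_i=t_i+g(t_i)$. Then $\sum_ip_i=1$, $p_1\geq p_i$ and $1\leq\beta_1\leq\beta_i\leq1+t_i$. The $i$-th term $\rho_i$ of \eqref{eq:rho} satisfies $\rho_i'=-\rho_i(\rho_i+\lambda_i)$, which gives
\begin{align}
x(\log f)'(x)&=K(x)-\sum_ip_i\beta_i,\label{eq:first}\\
x^2(\log f)''(x)&=\sum_{i<j}p_ip_j(\beta_j-\beta_i)^2-K(x)\sum_ip_i(1-p_i)\beta_i.\label{eq:second}
\end{align}

\section{Main results}
We start from the cyclotomic identity (see Metropolis and Rota~\cite{MR84}): for $|q|<\frac12$,
\begin{equation}\label{eq:necklace}
\prod_{k\geq1}(1-q^k)^{\nu_k}=1-2q,
\end{equation}
where $\nu_k$ is the number of aperiodic binary necklaces of length $k$. From $\sum_{d\mid k}d\nu_d=2^k$ we get $\nu_1=2$, $\nu_2=1$ and $2\leq\nu_k\leq2^{k-1}$ for $k\geq3$. With $q=e^{-x}$, the identity says that an infinite parallel system with $\nu_k$ components of hazard rate $k$ has constant failure rate after time $\log2$. Its truncations are therefore very sensitive to perturbations.

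\begin{theorem}\label{thm:necklace}
For each $N\geq2$ there is a system with at most $2^N$ components whose failure rate has at least $2N-1$ turning points.
\end{theorem}
\begin{proof}
The tail of a system is a finite sum of real powers of $q=e^{-x}$, which we list by increasing exponent. If $\bF=b_1q^{\mu_1}+b_2q^{\mu_2}+\cdots$ with $b_1>0$ and $b_2\neq0$, then $r'=-(\log\bF)''$ has the sign of $-b_2$ for all large $x$.

Start with $\nu_k$ components of rate $k$, for $k=1,\ldots,N$, and one of rate $N+\frac12$. There are at most $2^N$ components, and \eqref{eq:necklace} gives $\bF=2q+q^{N+1/2}+\cdots$. As $r(0)=0$, the derivative $r'$ shows the signs ``$+,-$''. Now perform the following two changes for $k=N,N-1,\ldots,2$, in this order. Each change is smaller than $\frac14$, and small enough to preserve the signs of $r'$ at the finitely many points already selected.
\begin{enumerate}
\item Increase one of the rates equal to $k$. The rates below $k$ have not yet been changed, so \eqref{eq:necklace} gives $\bF=2q-q^k+\cdots$. Hence $r'>0$ for large $x$.
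\item If $k\geq3$, decrease another rate $k$ to $k-\eps$, which gives $\bF=2q+q^{k-\eps}+\cdots$. If $k=2$, decrease a rate $1$ to $1-\eps$, which gives $\bF=q^{1-\eps}+q+\cdots$. In both cases $r'<0$ for large $x$.
\end{enumerate}
Each value of $k$ appends ``$+,-$'' to the pattern, so we obtain $1+2(N-1)$ sign changes.
\end{proof}

For the upper bound we first count the zeros of $\Psi$ up to a fixed multiple of $a$. The next lemma shows that no single component dominates at such a zero.

\begin{lemma}\label{lem:zero}
Let $c_0=e^{-11}/2$. If $\Psi(x)=0$, then $p_1\leq1-c_0$ at $x$, and
$$
K(x/2)\geq K(x)\cosh^2\Big(\tfrac14\sqrt{c_0K(x)}\Big).
$$
In particular, $K(x)\leq CL^2$.
\end{lemma}
\begin{proof}
For the first claim we may assume $p_1\geq\frac12$, so that $K(x)\leq2g(t_1)$. Then \eqref{eq:second} gives
$$
\tfrac12\sum_{j\geq2}p_j(\beta_j-\beta_1)^2\leq2g(t_1)\sum_{j\geq2}p_j(\beta_j+\beta_1).
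$$
So, by \eqref{eq:g}, for some $j\geq2$ the difference $d=\beta_j-\beta_1$ satisfies $d^2\leq4g(t_1)(d+2\beta_1)\leq4d+8$. Using \eqref{eq:g} again, $t_j-t_1\leq2d\leq11$ and $p_j\geq e^{-11}p_1\geq c_0$.

The first sum in \eqref{eq:second} is the variance of the $\beta_i$ under the weights $p_i$, so it is at most $\sum_ip_i(\beta_i-1)^2\leq\sum_ip_it_i^2$. It follows that $\sum_ip_it_i^2\geq c_0K(x)$. Now $g(t/2)/g(t)=\frac12(1+e^{t/2})\geq\cosh^2(t/4)$, and the last expression is an increasing convex function of $t^2$. Averaging with the weights $p_i$ gives the second claim. The last one follows from $K(x/2)\leq n$.
\end{proof}

\begin{lemma}\label{lem:flat}
There exists $c_1\in(0,\frac12]$ such that, if $x\leq a$ and $p_1\leq1-c_0$ at $x$, then $\max_{[c_1x,x]}|\Psi|\geq cx^{-4}$.
\end{lemma}
\begin{proof}
Write $K=K(x)$ and $\eps=x^2\max_{[c_1x,x]}|(\log f)''|$. By \eqref{eq:first} and Taylor's formula, $f(x-xs)\geq f(x)e^{(\beta_1-K)s-\eps}$ for $0\leq s\leq1-c_1$. Integrating and using $F(x)=xf(x)/K$, we obtain
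$$
e^\eps\geq J:=K\int_0^{1-c_1}e^{(\beta_1-K)s}\,ds.
$$
\step{Case 1. $K\geq10$:} Since $\beta_1\geq1$, we have $J\geq\frac{K}{K-1}(1-e^{-(K-1)/2})\geq1+\frac1{2K}$.
\step{Case 2. $K\leq10$:} By \eqref{eq:a}, the pair $(t_1,K)$ lies in the compact set $0\leq t_1\leq10$, $g(t_1)/(1-c_0)\leq K\leq10$. Put $\delta=K-g(t_1)>0$. For $c_1=0$ we would have $J=(g(t_1)+\delta)/g(t_1-\delta)$, which exceeds $1$ because $g'>-1$. By compactness, $J\geq1+c$ once $c_1$ is small enough.

\medskip\noindent
As $K\geq\log2$, in both cases $\eps\geq c/K$. Since $\rho\geq K/x$ on $[c_1x,x]$, the maximum of $|\Psi|$ there is at least $\eps K^2x^{-4}\geq cx^{-4}$.
\end{proof}

\begin{lemma}\label{lem:bulk}
Put $C_1=4/c_1$.
\begin{enumerate}
\item For every $x_*>0$, $Z(\Psi,[C_1x_*,a])\leq C\log^2(2+K(x_*))$.
\item Let $\lambda_1=1$ and $A\geq1$. Then $Z(\Psi,(0,4Aa])\leq CL$. If $\Psi$ has a zero larger than $a$, then also $\max_{[Aa,2Aa]}|\Psi|\geq e^{-CL}$. In this part $C$ depends only on $A$.
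\end{enumerate}
\end{lemma}
\begin{proof}
For every $x>0$, Cauchy's estimates give
\begin{equation}\label{eq:upper}
|\Psi(z)|\leq Cx^{-4}\big(1+K(x/C_1)\big)^3\qquad\mbox{for }\re z>c_1x/2.
\end{equation}
So, if $x\leq a$ is a zero of $\Psi$, Lemmas~\ref{lem:zero} and~\ref{lem:flat} and Theorem~\ref{thm:jensen} give
\begin{equation}\label{eq:dyadic}
Z(\Psi,[x/2,x])\leq C\log\big(2+K(x/C_1)\big).
\end{equation}
Among the zeros in $[C_1x_*,a]$, let $\xi_1$ be the largest and $\xi_{j+1}$ the largest one below $\xi_j/2$. We have $\log2\leq K(\xi_j)\leq K(x_*)$ and, by Lemma~\ref{lem:zero}, $K(\xi_{j+1})\geq(1+c)K(\xi_j)$. Hence there are at most $C\log(2+K(x_*))$ such points, and \eqref{eq:dyadic} proves the first part.

Now take for $x_*$ the smallest zero of $\Psi$, so that $K(x_*)\leq CL^2$. The zeros in $[x_*,C_1x_*]\cap(0,a]$ are covered by a bounded number of intervals as in \eqref{eq:dyadic}. Together with the first part, this gives $Z(\Psi,(0,a])\leq CL$.

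Finally, suppose that $\Psi$ has a zero larger than $a$. The weight $p_1$ is nondecreasing in $x$, because $x(\log(\rho_i/\rho_1))'=\beta_1-\beta_i\leq0$. Thus $p_1\leq1-c_0$ at $a$, and Lemma~\ref{lem:flat} applies there. The remaining claims follow from \eqref{eq:upper} with $x=a$, from $a\leq L$, and from Theorem~\ref{thm:jensen} with $E=[c_1a,4Aa]$ and $I=[Aa,2Aa]$.
\end{proof}

\begin{theorem}\label{thm:rate}
There is an absolute constant $C$ such that $Z((\log f)'')\leq C\log n$ for every system with $n\geq2$ components. Moreover, for every $n\geq2$,
$$
2\lfloor\log_2n\rfloor-1\leq T(n)\leq C\log n.
$$
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:necklace} for $n\geq4$, and follows from the system with rates $1$ and $2$ for $n=2,3$. By \eqref{eq:glaser}, it remains to prove that $Z(\Psi)\leq CL$.

Take $\lambda_1=1$ and let $A$ be a large absolute constant, to be fixed in Step~3. The constants in Steps~1--3 do not depend on $A$. By Lemma~\ref{lem:bulk}, we may assume that the largest zero $x_1$ of $\Psi$ exceeds $4Aa$, and we need only count the zeros in $[4Aa,x_1]$. This interval may be arbitrarily long. We control it by an analogue of the central index of Wiman--Valiron theory (see Hayman~\cite{Ha74}).

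\step{Step 1. Comparison with a delayed exponential.}
We have $e^{-x_1}\leq\rho(x_1)\leq e^{a-x_1}$, and log-convexity gives $1\leq-\rho'(x_1)/\rho(x_1)\leq x_1/(x_1-a)$. Hence
$$
\gamma:=-\frac{\rho'(x_1)}{\rho(x_1)}-\rho(x_1)=1+O(a/x_1),\qquad y_1:=\log\Big(1+\frac{\gamma}{\rho(x_1)}\Big)=x_1+O(a).
$$
In particular $\frac12<\gamma<2$. We use the variable $y=y_1+\gamma(x-x_1)$, which satisfies $y=x+O(a)$ for $0\leq x\leq x_1$. Put
$$
G(y)=\frac{e^y\rho(x)}{\gamma},\qquad G_0(y)=\frac1{1-e^{-y}},\qquad\Phi=G-G_0,\qquad U=\Phi''.
$$
The choice of $\gamma$ and $y_1$ gives $\Phi(y_1)=\Phi'(y_1)=0$. The zeros of $\Psi$ correspond to those of
$$
V(y):=\gamma^{-4}e^{2y}\Psi(x)=GG''-(G')^2+e^{-y}G^2(G'-G).
$$
The right-hand side vanishes identically when $G$ is replaced by $G_0$. Consequently $0=V(y_1)=G_0(y_1)U(y_1)$, so $U(y_1)=0$. Also $U\not\equiv0$, since $\Psi\not\equiv0$. Write $\|\Phi\|=|\Phi|+|\Phi'|+|\Phi''|$, pointwise. As $G_0-1$, $G_0'$ and $G_0''$ are $O(e^{-\re z})$ for $\re z\geq1$,
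\begin{equation}\label{eq:lin}
|V-U|\leq C\big(e^{-\re z}+\|\Phi\|\big)\|\Phi\|\qquad\mbox{wherever }\re z\geq1\mbox{ and }\|\Phi\|\leq1.
\end{equation}

\step{Step 2. Decomposition of $U$.}
By \eqref{eq:rho}, $G''(y)=\int e^{-sy}\,d\omega(s)$ for a positive measure $\omega$ on $(-\frac12,\infty)$. Therefore
$$
U(z)=\sum_{k\geq0}e^{-kz}h_k(z),\qquad h_k(z)=\int_{[k-\frac12,k+\frac12)}e^{-(s-k)z}\,d\omega(s)-k^2.
$$
For real $y$ define
$$
N_k=\max\big(|h_k|,2|h_k'|,4h_k''\big),\qquad M_k=e^{-ky}N_k,\qquad M=\max_kM_k,\qquad\Sigma=\sum_kM_k.
$$
Choose $y_0=O(a)$ such that $y_0\geq2$ and $y_0-1$ corresponds to a point $x\geq a$. Then $|G(z)|\leq2e^{\re z}$ for $\re z\geq y_0-1$, so
\begin{equation}\label{eq:init}
\Sigma(y_0)\leq G''(y_0)+G_0''(y_0)\leq e^{Ca}.
\end{equation}
From now on all real parts are at least $y_0$. On the real line $h_k''\geq0$ and $|h_k^{(l)}|\leq2^{2-l}h_k''$ for $l\geq2$. So the derivatives of $h_k$, $2h_k'$ and $4h_k''$ are bounded in modulus by $N_k/2$, and Gronwall's inequality gives
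\begin{equation}\label{eq:slow}
N_k(y')\leq e^{|y'-y|/2}N_k(y).
\end{equation}

Let $S(y)=\max_{|t|\leq2\pi}|U(y+it)|$. We claim that
\begin{equation}\label{eq:S}
c\Big(\sum_kM_k(y)^2\Big)^{1/2}\leq S(y)\leq C\Sigma(y),\qquad|U(y+it)|\leq CS(y)\quad\mbox{for }|t|\leq7.
\end{equation}
Indeed, $G_0$ has period $2\pi i$ and $\omega$ is positive, so
$$
4S(y)\geq2U(y)-U(y+2\pi i)-U(y-2\pi i)=4\int\sin^2(\pi s)e^{-sy}\,d\omega(s)\geq16\sum_ke^{-ky}h_k''(y).
$$
Moreover, $|h_k(y+it)-h_k(y)-ith_k'(y)|\leq\frac12t^2h_k''(y)$. This gives $S\leq C\Sigma$, and also
$$
|U(y+it)-P(t)-itQ(t)|\leq t^2S(y),
$$
where $P(t)=\sum_ke^{-ky}h_k(y)e^{-ikt}$ and $Q(t)=\sum_ke^{-ky}h_k'(y)e^{-ikt}$ have period $2\pi$. Comparing the values at $t$ and $t-2\pi$, for $0\leq t\leq2\pi$, we get $|Q|\leq CS(y)$ and then $|P|\leq CS(y)$. This proves the last bound in \eqref{eq:S}, and Parseval's identity for $P$ and $Q$ completes the first.

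\step{Step 3. The nonlinear terms are negligible.}
Let $y_0\leq y\leq y'\leq y_1$. By \eqref{eq:slow},
\begin{equation}\label{eq:decay}
M_k(y')\leq e^{-k(y'-y)/2}M_k(y),\qquad k\geq1.
\end{equation}
For $k=0$ we have $M_0=h_0$, which is log-convex or identically zero. Since $U(y_1)=0$, we have $M_0(y_1)\leq\sum_{k\geq1}M_k(y_1)$. If $y\leq y_1-1$, this and \eqref{eq:decay} give $M_0(y_1)\leq3e^{-(y_1-y)/2}M(y)$. If $y>y_1-1$, the same bound follows from \eqref{eq:slow}. By log-convexity,
$$
M_0(y')\leq3e^{-(y'-y)/2}M(y).
$$
These estimates have two consequences. First, by \eqref{eq:init}, $\Sigma(y)\leq e^{Ca-y/2}$ on $[y_0,y_1]$. Second, by the Cauchy--Schwarz inequality and \eqref{eq:S},
$$
|\Phi(y)|+|\Phi'(y)|\leq\int_y^{y_1}(1+y'-y)\Sigma(y')\,dy'\leq CM(y)+C\sum_{k\geq1}\frac{M_k(y)}{k}\leq CS(y).
$$
Integrating $U$ vertically, we get $\|\Phi\|\leq CS(y)\leq e^{Ca-y/2}$ at $y+it$, for $|t|\leq7$. Similarly, as $\Phi$ and $\Phi'$ vanish at $y_1$, we get $\|\Phi\|\leq C\Sigma(y_1-5)$ on the rectangle $\Omega_1=\{|\re z-y_1|<5,\ |\im z|<7\}$.

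Recall that $a\geq\log2$. We fix $A$ so large that $|y-x|\leq Aa/2$ for $0\leq x\leq x_1$, that $Aa/2\geq y_0+6$, and that \eqref{eq:lin} yields both $|V|\leq C\Sigma(y_1-5)$ on $\Omega_1$ and
\begin{equation}\label{eq:err}
|V(y+it)-U(y+it)|\leq e^{-y/4}S(y)\leq\tfrac12S(y),\qquad Aa/2\leq y\leq y_1,\ |t|\leq7.
\end{equation}
In this range \eqref{eq:S} then gives
\begin{equation}\label{eq:V}
|V(y+it)|\leq C\Sigma(y),\qquad\max_{|t|\leq2\pi}|V(y+it)|\geq cM(y).
\end{equation}
Note that $y_1\geq3Aa+6$, and that it suffices to count the zeros of $V$ in $[3Aa+4,y_1]$.

\step{Step 4. The central index.}
Let $\kappa(y)$ be the least $k$ with $M_k(y)=M(y)$. For $y<y'$, \eqref{eq:slow} implies
\begin{equation}\label{eq:index}
\begin{aligned}
M_j(y')&\leq e^{-(j-k-1)(y'-y)}M_k(y')&&\mbox{if }j>k=\kappa(y),\\
M_j(y)&\leq e^{-(k-j-1)(y'-y)}M_k(y)&&\mbox{if }j<k=\kappa(y').
\end{aligned}
\end{equation}
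In particular, $\kappa$ is nonincreasing. It also follows from \eqref{eq:slow} that $\Sigma(y)\leq CM(y-1)$. By Lemma~\ref{lem:bulk} and \eqref{eq:V}, there is therefore a point $y\in[Aa/2,3Aa]$ with $M(y-1)\geq e^{-CL}$. Comparing this with \eqref{eq:init} through \eqref{eq:decay}, and using $a\leq L$, we obtain $\kappa(y-1)\leq CL$. Hence
\begin{equation}\label{eq:kappa}
\kappa\leq CL\qquad\mbox{on }[3Aa,\infty).
\end{equation}
As a first application, $\Sigma(y_1-5)\leq CM(y_1-6)\leq e^{CL}M(y_1)$. So \eqref{eq:V} and Theorem~\ref{thm:jensen} on $\Omega_1$ give $Z(V,[y_1-4,y_1])\leq CL$.

\step{Step 5. Short intervals.}
Let $[y-3,y+3]\subset[3Aa,y_1]$, and put $k=\kappa(y)$ and $\Delta(y)=\kappa(y-3)-\kappa(y+3)$. Let $|y'-y|\leq2$. By \eqref{eq:index}, the terms $M_j(y')$ with $j$ outside $[\kappa(y+3),\kappa(y-3)]$ have sum at most $CM(y')$, so $\Sigma(y')\leq C(1+\Delta(y))M(y')$. Applying \eqref{eq:slow} to the index $\kappa(y')$ gives $e^{ky'}M(y')\leq e^{1+2\Delta(y)}e^{ky}M(y)$. In view of \eqref{eq:V}, Theorem~\ref{thm:jensen} for $e^{kz}V(z)$ on the rectangle $|\re z-y|<2$, $|\im z|<7$ now gives
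\begin{equation}\label{eq:short}
Z(V,[y-1,y+1])\leq C(1+\Delta(y)).
\end{equation}

\step{Step 6. Long intervals.}
Suppose that $\kappa$ equals $k$ throughout $(y_-,y_+)\subset[3Aa,y_1]$, and put $d=d(y)=\min(y-y_-,y_+-y)$. We show that, for an absolute constant $d_0$, at most twelve zeros of $V$ satisfy $d\geq d_0$. With the convention $h_{-1}=0$, put
$$
w(z)=e^{kz}V(z),\qquad w_0(z)=\sum_{|j-k|\leq1}e^{(k-j)z}h_j(z),\qquad H(y)=\sum_{|j-k|\leq1}e^{(k-j)y}h_j''(y).
$$
For $d\geq1$, \eqref{eq:index} gives $\sum_{|j-k|\geq2}M_j\leq Ce^{-d}M_k$, and hence $S\leq CM_k$. Since $y\geq d$, \eqref{eq:err} gives $|w-w_0|\leq Ce^{-d/4}N_k(y)$ at $y+it$, for $|t|\leq1$. By \eqref{eq:slow} and Cauchy's estimates,
\begin{equation}\label{eq:jets}
|w^{(l)}(y)-w_0^{(l)}(y)|\leq Ce^{-d/4}N_k(y),\qquad0\leq l\leq6,\ d\geq2.
\end{equation}
The operator $\mathcal{T}$ annihilates $e^{-y}$, $1$ and $e^y$. So, by the positivity of $\omega$,
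$$
\mathcal{T}w_0(y)=\int_{[k-\frac32,k+\frac32)}(s-k)^2\big((s-k)^2-1\big)^2e^{-(s-k)y}\,d\omega(s)\geq\tfrac12H(y).
$$
Up to an error $O(H)$, the vector $\mathbf{w}_0=(w_0,\ldots,w_0^{(5)})$ is the image of the six numbers $e^{(k-j)y}h_j(y)$, $e^{(k-j)y}h_j'(y)$, $|j-k|\leq1$, under a fixed confluent Vandermonde matrix. This matrix is invertible, so $N_k\leq C(|\mathbf{w}_0|+H)$. Also $|\mathbf{w}_0|\leq CN_k$, because $M_{k\pm1}\leq M_k$. By \eqref{eq:jets}, for $d\geq d_0$ with $d_0$ large, the vector $\mathbf{w}=(w,\ldots,w^{(5)})$ satisfies
$$
|\mathbf{w}|\leq CN_k,\qquad\max(|\mathbf{w}|,H)\geq cN_k,\qquad\mathcal{T}w\geq\tfrac12H-Ce^{-d/4}N_k.
$$
Put $\alpha_l=C_2e^{-d/4}w^{(l)}/N_k$ for $0\leq l\leq5$. These functions are continuous, as $N_k>0$. Choosing first $C_2$ and then $d_0$ large, we obtain for $d\geq d_0$ that $|\alpha_l|\leq\eps_0e^{-(d-d_0)/4}$ and
$$
\mathcal{T}w+\sum_l\alpha_lw^{(l)}=\mathcal{T}w+C_2e^{-d/4}\frac{|\mathbf{w}|^2}{N_k}>0.
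$$
Since $\mathcal{T}$ is invariant under translations and reflections, Lemma~\ref{lem:ode} applies on each half of the interval $\{d\geq d_0\}$. This proves the claim.

\step{Step 7. Conclusion.}
By \eqref{eq:kappa} and monotonicity, $[3Aa,y_1]$ splits into at most $CL$ intervals on which $\kappa$ is constant. By Step~6, at most $CL$ zeros are at distance at least $d_0$ from all their endpoints. The other zeros in $[3Aa+4,y_1-4]$ are covered by at most $CL$ intervals as in \eqref{eq:short}, centred at distinct integers. Over these integers, $\sum\Delta(y)\leq6\kappa(3Aa)\leq CL$. The interval $[y_1-4,y_1]$ was treated in Step~4. Hence $Z(\Psi)\leq CL$.
\end{proof}

\begin{remark}
The proof of \eqref{eq:glaser} also applies to the equilibrium density, which is proportional to $\bF$, and to its iterates. So the bound $C\log n$ holds, with the same constant, for the turning points of the mean residual life and of every iterated failure rate studied in \cite{AHO18}.
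\end{remark}

We turn to the density. The following construction makes $\rho$ agree to high order with the reversed hazard rate of a uniform distribution. Gaussian quadrature would nearly achieve this if the numbers of components could be real. We pass to integers by a topological argument, in the spirit of the existence proof for spherical designs by Bondarenko, Radchenko and Viazovska~\cite{BRV13}.

\begin{theorem}\label{thm:many}
For each $N\geq2$ there is a system with at most $e^{256N^2}$ components whose density has at least $N$ modes.
\end{theorem}
\begin{proof}
Let $\mathcal{P}$ be the space of real polynomials of degree less than $2N$, with norm $\|p\|=\int_0^\infty|p(s)|e^{-s}\,ds$. Its dual carries the dual norm. If $\Lambda_k$ denotes the $k$-th Laguerre polynomial, the functions $\Lambda_k(2s)$ are orthonormal for $2e^{-2s}\,ds$ and satisfy $|\Lambda_k(2s)|\leq e^s$ for $s\geq0$ (Szeg\H{o}~\cite[(7.21.3)]{Sz75}). Expanding in this basis gives
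\begin{equation}\label{eq:nik}
|p(t)|\leq4Ne^t\|p\|,\qquad t\geq0,\ p\in\mathcal{P}.
\end{equation}
Fix $x=20N+1$ and define $v_t(p)=t\sum_{m\geq1}e^{-mtx}p(mt)$ for $t>0$. By \eqref{eq:rho}, the functional $\sum_iv_{\lambda_i}$ of a system takes the value $(-1)^k\rho^{(k)}(x)$ at the monomial $s^k$. By \eqref{eq:nik}, $\|v_t\|\leq\frac15g(20Nt)$. Let $\ell_0(p)=\int_0^\infty p(s)e^{-s}\,ds$. We first show that every functional $\ell^*$ with $\|\ell^*-\ell_0\|\leq0.09$ is the functional of a system with at most $e^{256N^2}$ components.

\step{Step 1. Quadrature.}
Let $\|\ell-\ell_0\|\leq\frac12$. By the Hahn--Banach theorem, $\ell(p)=\int_0^\infty p(s)\varphi(s)e^{-s}\,ds$ with $\frac12\leq\varphi\leq\frac32$. So $\ell$ has a Gauss rule $\ell(p)=\sum_{j=1}^Nw_jp(s_j)$, whose nodes $s_1<\cdots<s_N$ and weights $w_j>0$ depend continuously on $\ell$. The nodes are the eigenvalues of the form $\ell(sp^2)$ relative to $\ell(p^2)$, on polynomials of degree less than $N$. By the min-max principle, $\tau_j/3\leq s_j\leq3\tau_j$, where $\tau_1<\cdots<\tau_N$ are the zeros of $\Lambda_N$. Now $\sum_j1/\tau_j=N$, and $\tau_N\leq4N$ by Gershgorin's theorem for the Jacobi matrix. Therefore
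$$
\frac{j}{3N}\leq s_j\leq12N.
$$

\step{Step 2. Rounding.}
Put $m_j=w_je^{s_jx}/s_j$, with fractional part $\{m_j\}$. For each $j$, take $\lfloor m_j\rfloor$ components of rate $s_j$ and, if $\{m_j\}>0$, one of rate $s_j/\{m_j\}$. As $\sum_jw_j\leq\frac32$, the number of components is at most $N+\frac92Ne^{252N^2}\leq e^{256N^2}$. Let $R(\ell)$ be the functional of this system. It is continuous in $\ell$, also when some $m_j$ crosses an integer, because $v_t\to0$ as $t\to\infty$. As $g$ is decreasing,
$$
\Big\|R(\ell)-\sum_jm_jv_{s_j}\Big\|\leq\frac25\sum_{j\geq1}g\Big(\frac{20j}{3}\Big)\leq\frac{3}{50}\int_0^\infty g(t)\,dt=\frac{\pi^2}{100}<0.1.
$$
In $\sum_jm_jv_{s_j}$, the terms with $m=1$ in the definition of $v_t$ add up to $\ell$. Bounding the others by \eqref{eq:nik},
$$
\Big\|\sum_jm_jv_{s_j}-\ell\Big\|\leq\frac{4N}{1-e^{-20/3}}\sum_jw_je^{-(20N-1)s_j}\leq\frac{4N}{1-e^{-20/3}}\cdot\frac{3}{40N}<0.31.
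$$
Here we used that a Gauss rule underestimates the integral of a function with positive derivative of order $2N$, since the Hermite interpolant at the nodes lies below the function. Thus $\ell\mapsto\ell^*+\ell-R(\ell)$ maps the ball $\|\ell-\ell_0\|\leq\frac12$ continuously into itself. Brouwer's theorem gives $\ell$ with $R(\ell)=\ell^*$.

\step{Step 3. Choice of $\ell^*$.}
For $\delta>0$ and $0<\eps\leq1$, define the polynomial $Q$ by
$$
Q(0)=Q'(0)=1,\qquad Q''(y)=\delta\prod_{j=1}^{2N-2}(y-j\eps).
$$
Define $\ell^*(s^k)=(-1)^k(Q'/Q)^{(k)}(0)$ for $k<2N$. When $\delta=0$ this is $\ell_0$, so we may fix $\delta$ such that $\|\ell^*-\ell_0\|\leq0.09$ for all $\eps$. For the corresponding system, $Q$ is the Taylor polynomial of degree $2N$ of $y\mapsto F(x+y)/F(x)$. These functions are bounded on the complex unit disc uniformly in $\eps$, because $|\rho(x+y)|\leq e^{256N^2}/(x-1)$ there. Hence
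$$
\frac{f'(x+y)}{F(x)}=\delta\prod_{j=1}^{2N-2}(y-j\eps)+O_N(|y|^{2N-1}),\qquad|y|\leq\tfrac12,
$$
uniformly in $\eps$. For small $\eps$, the signs at $y=(j+\frac12)\eps$, $j=0,\ldots,2N-2$, are ``$+,-,\ldots,-,+$''. Since $f$ tends to $0$ at infinity, there are at least $N$ modes.
\end{proof}

\begin{theorem}\label{thm:modes}
There is an absolute constant $C$ such that, for every $n\geq2$,
$$
\Big\lfloor\tfrac1{16}\sqrt{\log n}\Big\rfloor\leq D(n)\leq C\sqrt{\log n}.
$$
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:many} and $D(n)\geq1$. For the upper bound, put $B=\sqrt L$. We prove that $Z(\psi)\leq CB$. By Theorem~\ref{thm:rate} and Rolle's theorem, we may assume $B\geq10$. Since $B<n$, we can choose the unit of time so that $K(1)=\rho(1)=B$.

With $u=1/\rho$ we have $\psi=\rho^2(1-u')$. At a zero $x$ of $\psi$ we have $\rho=-\rho'/\rho\geq\lambda_1$, so $x\leq a$, and log-convexity gives
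\begin{equation}\label{eq:grow}
\rho(x-s)\geq\rho(x)e^{s\rho(x)},\qquad0\leq s<x.
\end{equation}
Taking $s=x/2$ shows that $K(x)e^{K(x)/2}\leq2n$, so $K(x)\leq2L$. We count the zeros in three ranges.

\step{Case 1. $x\geq C_1$:}
By Rolle's theorem for $(\log f)'$ and the first part of Lemma~\ref{lem:bulk}, there are at most $1+C\log^2(2+B)\leq CB$ zeros in this range.

\step{Case 2. $x\leq1+1/B$:}
Let $\xi\leq1$, $K=K(\xi)\geq B$ and $b=u(\xi)=\xi/K$. As $u>0$, some point of $[\xi-2b,\xi]$ has $u'\leq\frac12$, and there $\psi\geq\frac12\rho(\xi)^2$. Since $\rho(\xi/2)\leq2n\rho(\xi)$, log-convexity gives $\rho(\xi-4b)\leq e^{8L/K}\rho(\xi)$. Hence $|\psi(z)|\leq2e^{16L/K}\rho(\xi)^2$ for $\re z>\xi-3b$, and Theorem~\ref{thm:jensen} gives
\begin{equation}\label{eq:window}
Z(\psi,[\xi-u(\xi),\xi+u(\xi)])\leq C\big(1+L/K(\xi)\big).
\end{equation}
For $\xi=1$ this bounds the number of zeros in $[1,1+1/B]$ by $CB$. Let $\xi_1$ be the largest zero in $(0,1]$, and $\xi_{j+1}$ the largest one below $\xi_j-u(\xi_j)$. By \eqref{eq:grow}, $K(\xi_{j+1})\geq e(1-1/B)K(\xi_j)\geq2K(\xi_j)$. Since $B\leq K(\xi_j)\leq2L$, the bounds \eqref{eq:window} at these points add up to at most $CL/B=CB$.

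\step{Case 3. $1+1/B\leq x\leq C_1$:}
We first find a point $x^\circ\leq C$ with $|\psi(x^\circ)|\geq c$ that lies at or beyond every zero in this range. Let $K_2(x)=\sum_{j\geq2}g(\lambda_jx)$ and define $x^*$ by $K_2(x^*)=g(4)$. For $x\geq x^*$ we have $\beta_j\geq t_j\geq4$ for all $j\geq2$, so \eqref{eq:first} gives
$$
-x^2\psi(x)=\sum_ig(t_i)\beta_i-K^2\geq g(t_1)^2+4K_2-\big(g(t_1)+K_2\big)^2\geq K_2>0.
$$
If $x^*\leq90C_1$, we can thus take $x^\circ=x^*$. Otherwise we claim that $K(6C_1)\geq\frac32$. Indeed, if $6C_1\lambda_2\leq\frac12$, then $K(6C_1)\geq2g(\frac12)\geq\frac32$. If $6C_1\lambda_2>\frac12$, then \eqref{eq:g} gives $K_2(6C_1)\geq e^{7/2}g(4)\geq\frac32$. So $u(6C_1)\leq4C_1$, and some $x^\circ\in[C_1,6C_1]$ has $u'(x^\circ)\leq\frac45$. At this point $\psi\geq\frac15(4C_1)^{-2}$.

Put $\theta(s)=s\rho(1+s)$, so that $\theta(s)\leq Bs$. Let $\sigma>0$ and $\Theta\geq1$ be such that $\theta\leq\Theta$ on $[0,\sigma]$. On the disc $|z-\sigma|<\sigma$ we have $|z|^2\leq2\sigma\re z$. There, Cauchy's estimate with radius $\frac12\re z$ gives $|\psi(1+z)|\leq8\Theta^2/(\re z)^2$. Hence $|z^4\psi(1+z)|\leq32\sigma^2\Theta^2$ on this disc, and the first part of Theorem~\ref{thm:jensen} yields
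\begin{equation}\label{eq:horo}
Z(\psi,[1+s_0,1+\sigma])\leq\frac{\sigma}{s_0}\log\frac{32\Theta^2}{\sigma^2|\psi(1+\sigma)|},\qquad0<s_0\leq\sigma.
\end{equation}
We may assume that $s^\circ=x^\circ-1\geq1/B$, as otherwise there is nothing to count. Let $s_1$ maximize $\theta$ on $[0,s^\circ]$, and put $\Theta=\max(2,\theta(s_1))$. For $\sigma=s^\circ$, the right-hand side of \eqref{eq:horo} is at most $C(\log\Theta)/s_0$.

If $\Theta=2$, the choice $s_0=1/B$ finishes the proof. Otherwise $2<\Theta\leq Bs_1$, and the choice $s_0=s_1$ shows that $[1+s_1,x^\circ]$ contains at most $C\log(Bs_1)/s_1\leq CB$ zeros. Moreover, $\theta'(s_1)\geq0$ gives $s_1^2\psi(1+s_1)\geq\Theta^2-\Theta\geq\frac12\Theta^2$. So \eqref{eq:horo} with $\sigma=s_1$ shows that $[1+1/B,1+s_1]$ contains at most $Bs_1\log64\leq CB$ zeros.
\end{proof}

The constant in Theorem~\ref{thm:many} is wasteful for small $N$. For an explicit density with at least two modes, take $200$ components of rate $1$ and two of rate $\eps$. By \eqref{eq:first}, as $\eps\to0$,
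$$
x^2\psi(x)\longrightarrow\big(2+200g(x)\big)^2-2-200g(x)\big(x+g(x)\big).
$$
This limit is positive at $x=1$, about $-0.21$ at $x=7$, and positive again at $x=20$.

\begin{remark}[Open problems]
We have determined the orders of $T(n)$ and $D(n)$, but we do not know whether $T(n)/\log n$ and $D(n)/\sqrt{\log n}$ converge. The least $n$ with $D(n)\geq2$, which is at most $202$ by the example above, is also left open. Finally, our results do not count the changes of convexity of $\bF_Y^{-1}(\bF_X(x))$ when both $X$ and $Y$ are parallel systems with several components.
\end{remark}

\end{document}
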